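# ENCOURAGEMENT ON A ROTA: EXPONENTIAL BANDITS WITHOUT INFINITELY FAST SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Markov perfect equilibria of the continuous-time exponential bandit game with $N$ identical players, a divisible resource and fully revealing breakthroughs. The known equilibria that experiment below the single-agent cut-off switch between the arms infinitely often in finite time. We ask whether more regular behavior can achieve this too, and find that it can if and only if $N\ge 3$. When strategies have bounded variation, the possible stopping beliefs fill exactly the interval between the single-agent cut-off and the cut-off of a cooperative of size $2N/(N+2)$. For $N\geq 3$, some encouragement survives any minimum time $\tau$ between jumps in the players' actions, and we find its order of magnitude for small and for large $\tau$. In the equilibria that we construct, pairs of players take turns at a declining intensity. Every player strictly prefers these equilibria to the symmetric one at all interior beliefs above the stopping belief.

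**Keywords:** Strategic Experimentation, Encouragement Effect, Turn-Taking, Bounded Variation.

## 1 Introduction

This article asks how irregular behavior must be for players who learn from conclusive news to encourage each other. The setting is the game of Keller, Rady and Cripps (2005), henceforth KRC. Each of $N$ players divides a resource between a safe arm and a risky arm. The risky arms are all good or all bad, and only good ones produce breakthroughs. Everything is observed, so the players grow more pessimistic together until a breakthrough occurs. There is an *encouragement effect* if they go on experimenting at beliefs where a single agent would have given up.

KRC find no such effect in the symmetric equilibrium. Nor do they find one when players use one arm at a time and switch finitely often. They do obtain encouragement when the players hand the entire burden back and forth infinitely often within a finite time. It is hard to imagine the health authorities of their leading example behaving like this. One can more easily imagine a rota under which two authorities run a small trial this year, and another two run a smaller one next year.

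We show that such a rota can be an equilibrium as soon as there are three players. At pessimistic beliefs, two players at a time devote a fraction of their resource to the risky arm, and the others free-ride. The pair is reappointed at regular dates. The fractions shrink towards zero, and the belief converges to a limit below the single-agent cut-off.

Our main result determines how far this can go. Let $p_m^*$ be the optimal cut-off of a cooperative of size $m$, where $m$ need not be an integer, and let
$$m_N=\frac{2N}{N+2}.$$
Absent a breakthrough, the beliefs at which equilibrium experimentation can stop are as follows.

| Restriction on play | Stopping beliefs |
|---|---|
| Finitely many jumps in actions | $p_1^*$ only |
| Jumps separated by some minimum time, $N=2$ | $p_1^*$ only |
| Jumps separated by some minimum time, $N\ge3$ | exactly $(p^*_{m_N},\,p_1^*]$ |
| Strategies of bounded variation | exactly $[p^*_{m_N},\,p_1^*]$ |

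Without any restriction, KRC reach every belief in $(p_N^*,p_1^*)$. With bounded variation, two players experiment as much as one, three as much as a cooperative of size $6/5$, and no number as much as a cooperative of two.

For $N\geq3$ we also determine the cost of slow rotation. Suppose that jumps in actions must be at least $\tau$ apart along the path of play, and let $r$ be the discount rate. For small $r\tau$, the largest attainable group size falls short of $m_N$ by an amount of order $(r\tau)^2$. For large $r\tau$, it exceeds one by an amount of order $e^{-r\tau}$. So encouragement is possible however slowly the rota turns.

The number $m_N$ comes from a simple calculation with equal payoffs and equal shares. The difficulty is to show that no unequal arrangement does better. We do this by tracking the power mean of order $1+N/2$ of the players' payoffs. The same function shows that a greedy rule for appointing pairs attains the bound.

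The closest work is Section 6.2 of KRC, from which we take the principle that nobody may be the last to experiment.¹ That principle also underlies the gradual provision of public goods in Marx and Matthews (2000) and Lockwood and Thomas (2002). KRC's footnote 4 notes that interior allocations can raise the intensity of experimentation, but their footnote 3 sets asymmetric equilibria with such allocations aside. It is these equilibria that change the amount of experimentation here. Greedy rules analyzed through power sums are familiar from queueing theory; see Tassiulas and Ephremides (1992).

Other work obtains encouragement from a different information structure: Brownian payoffs in Bolton and Harris (1999), inconclusive breakthroughs in Keller and Rady (2010), and private payoffs in Heidhues, Rady and Strack (2015) and Renault, Solan and Vieille (2025). With public conclusive news, discrete time and binary actions, Heidhues, Rady and Strack show that no equilibrium experiments below the single-agent cut-off. Hörner, Klein and Rady (2022) accordingly treat KRC's infinite switching as an artifact of continuous time. Our results are consistent with theirs, since they depend on the divisibility of the resource.

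Section 2 describes the game, and Section 3 the structure of equilibrium play. Section 4 bounds the encouragement effect. Section 5 presents the equilibria that attain the bound, together with their welfare properties. Section 6 concludes. The longer proofs are in the Appendix.

¹ Section, proposition and footnote numbers refer to the April 2004 version of KRC.

## 2 Exponential Bandits

There are $N\ge2$ players with discount rate $r>0$. At time $t$, player $n$ allocates a fraction $k_{n,t}\in[0,1]$ of her resource to the risky arm. She earns the flow $(1-k_{n,t})s$ from the safe arm. A bad risky arm pays nothing. A good one pays lump sums at rate $\lambda k_{n,t}$, worth $gk_{n,t}$ per unit of time in expectation, where $g>s>0$. After the first breakthrough everybody uses the risky arm for ever. We write $K=\sum_nk_n$, $K_{\neg n}=K-k_n$ and $\mu=r/\lambda$.

Let $p$ be the common belief that the risky arms are good, and $u_n$ player $n$'s expected payoff in per-period units. We use the variables
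$$z=\frac{(g-s)p}{s(1-p)},\qquad w_n=\frac{u_n-s}{s(1-p)},$$
and call $z$ the state. Absent a breakthrough, $\dot z_t=-\lambda K_tz_t$. A good arm has produced no breakthrough by time $t$ with probability $z_t/z_0$. Hence
$$w_n(z_0)=\int_0^\infty re^{-rt}\big[z_0-z_t-k_{n,t}(1-z_t)\big]dt=\int_0^\infty e^{-rt}\big[\lambda K_tz_t-rk_{n,t}(1-z_t)\big]dt. \tag{1}$$

By KRC's Proposition 3.1, a cooperative of size $m$ stops at the belief and state
$$p_m^*=\frac{\mu s}{(\mu+m)(g-s)+\mu s},\qquad z_m^*=\frac{\mu}{\mu+m}.$$
We use these formulas for all real $m\ge1$. Define
$$\nu(z)=\frac{\mu(1-z)}{z}.$$
This function is decreasing and satisfies $\nu(z_m^*)=m$, so $\nu(z)$ is the size of the cooperative that would stop at $z$. For $z<1$ we put $\beta(z)=1/\nu(z)$. We also put $\beta_*=1/m_N=(N+2)/(2N)$.

A *strategy* is a left-continuous function $k_n:(0,\infty)\to[0,1]$ of the state. Given a profile and an initial state $z_0$, let
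$$t(z)=\int_z^{z_0}\frac{d\zeta}{\lambda\zeta K(\zeta)}.$$
Let $z_\infty$ be the infimum of those $z\le z_0$ for which $K>0$ on $(z,z_0]$ and $t(z)<\infty$. Absent a breakthrough, the state passes $z\in(z_\infty,z_0]$ at date $t(z)$. If it reaches $z_\infty$ in finite time, then $K(z_\infty)=0$ by left-continuity, and it stays there. Every profile therefore has a well-defined outcome.

An *equilibrium* is a profile from which no player gains, at any initial state, by changing her strategy. An *equilibrium path* is the no-breakthrough outcome from an initial state with $z_\infty<z_0$. We call $z_\infty$ its *stopping state*, and the corresponding $p_\infty$ its *stopping belief*.

A *jump* is a discontinuity of the profile at a state in $(z_\infty,z_0)$. A path has *spacing* $\tau>0$ if any two jumps are passed at least $\tau$ units of time apart. Spacing and bounded variation are properties that we ask of an equilibrium. They do not restrict deviations.

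## 3 The Strategic Problem

Throughout, $w_n'$ denotes the left derivative.

### Best responses

The first two lemmas restate KRC's best-response conditions in a form that allows for infinitely many jumps. They are proved in the Appendix.

**Lemma 3.1.** *Along an equilibrium path, each $w_n$ is non-negative and locally absolutely continuous on $(z_\infty,z_0]$, and tends to $0$ as $z\downarrow z_\infty$. At every state in this interval,*
$$w_n'=1-\frac{\mu\,[w_n+k_n(1-z)]}{Kz}, \tag{2}$$
$$k_n\in\arg\max_{k\in[0,1]}\ k\,[w_n-K_{\neg n}(1-z)]. \tag{3}$$
*Moreover, $z_N^*\le z_\infty\le z_1^*$.*

**Lemma 3.2.** *Let $0<z_\infty\le z_1^*$. Consider a profile with $K=0$ on $(0,z_\infty]$ and $K$ bounded away from zero on compact subsets of $(z_\infty,\infty)$. Suppose that there are locally Lipschitz functions $w_n$ which vanish on $(0,z_\infty]$ and satisfy (2) and (3) above $z_\infty$. Then the profile is an equilibrium with payoffs $w_n$, and it stops at $z_\infty$ from every higher state.*

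### Solos and committees

For $z<1$ and $K>0$, define
$$A=K(1-z),\qquad x_n=\frac{w_n}{A},\qquad b_n=x_n+\frac{k_n}{K}.$$
Here $A$ is the total flow cost of experimentation, and $b_n$ is the ratio of player $n$'s marginal benefit to her marginal cost. Conditions (2) and (3) become
$$w_n'=1-\nu b_n,\qquad k_n=1\ \text{ if } b_n>1,\qquad k_n=0\ \text{ if } b_n<1. \tag{4}$$

Call player $n$ *active* if $k_n>0$. Play is a *solo* if one player has $k_n=1$ and nobody else is active. It is *committee play* if all $k_n<1$. In that case we call the set $M$ of active players the *committee*, and the remaining players *outsiders*. By (4), members have $b_n=1$ and outsiders have $b_n=x_n\le1$. Consequently,
$$k_n(1-z)=A-w_n\quad(n\in M),\qquad \sum_{n\in M}w_n=(|M|-1)A. \tag{5}$$
If $|M|\ge2$, this implies
$$\max_n w_n\le A\le2\max_n w_n. \tag{6}$$

**Lemma 3.3.** *Consider an equilibrium path with $z_\infty<z_1^*$.*

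1. *Every player is inactive at states arbitrarily close to $z_\infty$.*
2. *Below $z_1^*$, a one-member committee occurs at only countably many states.*
3. *There is a $\bar z\in(z_\infty,z_1^*)$ such that at each state in $(z_\infty,\bar z)$, play is either a solo or committee play with $K\le 1/2$.*
4. *On any open subinterval of $(z_\infty,\bar z)$ without jumps, the set of active players is constant. Play there is a solo throughout, or committee play with $|M|\geq2$ throughout.*

**Proof:** Below $z_1^*$, an active player has $b_n\ge1$, so $w_n'\le1-\nu<0$. Part 1 follows because $w_n\ge0$ and $w_n(z_\infty+)=0$.

The member of a one-member committee has $w_n=0$ by (5). As $w_n'<0$, we have $w_n>0$ immediately to the left. This gives part 2.

For part 3, choose $\bar z<\min\{z_0,z_1^*\}$ such that all $w_n\le(1-z)/4$ on $(z_\infty,\bar z)$. If some $k_n=1$, then (3) makes everyone else inactive. Otherwise (6) gives $K\le1/2$ when $|M|\ge2$. This bound extends to one-member committees by part 2 and left-continuity.

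For part 4, continuity and part 3 leave either a solo by one fixed player or committee play throughout. Consider the latter. A lone member would remain active to the right, and her payoff would turn negative. So $|M|\ge2$ everywhere.

Write $\kappa_n=k_n(1-z)$, and fix a state $z$ whose committee $M$ has size $m$. At nearby states $y>z$, the members of $M$ are still active, and $\sum_{n\in M}\kappa_n\le A$. By (5), $A(y)\le\sum_{n\in M}w_n(y)/(m-1)$, with equality at $y=z$. Hence, for $n\in M$,
$$\kappa_n(y)\le\kappa_n(z)+\frac1{m-1}\int_z^y(1-\nu)\,d\zeta<\kappa_n(z).$$
The continuous function $\kappa_n$ is thus decreasing wherever it is positive. So the committee can only shrink as $z$ rises.

Suppose that player $n$ leaves at $z$, and let $m\geq 2$ be the size of the committee just to the right. Then $w_n(z)=A(z)$. The right derivatives of $A$ and $w_n$ at $z$ are $m(1-\nu)/(m-1)$ and $1-\nu$. This makes $w_n>A$ just to the right of $z$, contradicting (6). *Q.E.D.*

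## 4 Limits to Encouragement

We first extend KRC's negative results to arbitrary allocations.

**Proposition 4.1 (Finitely many jumps).** *An equilibrium path with finitely many jumps stops at $p_1^*$.*

**Proof:** Otherwise $z_\infty<z_1^*$. By part 4 of Lemma 3.3, some player is active on a whole interval $(z_\infty,z)$. This contradicts part 1. *Q.E.D.*

To see what rotation can achieve, suppose that payoffs are equal and the committee is a pair. Then $A=2w_n$, so the members have $b_n=1$ and the outsiders have $b_n=1/2$. If the roles are shared equally, the average of $b_n$ is
$$\frac{2+(N-2)/2}{N}=\beta_*.$$
By (4), payoffs then grow at the rate $1-\nu/m_N$, which is positive above $z^*_{m_N}$.

This calculation does not yet give a bound, because unequal payoffs can push the average of $b_n$ below $\beta_*$. A rich pair experiments fast, and poor outsiders then have $b_n$ close to zero. The next lemma supplies weights for which the average never falls below $\beta_*$. Put $a=N/2$ and
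$$\varphi(x)=x^a(x-\beta_*).$$
Since $a\beta_*=(a+1)/2$, we have $\varphi'(x)=(a+1)x^{a-1}(x-\frac12)$. So $\varphi$ has a unique and non-degenerate minimum on $[0,1]$, namely $\varphi(\frac12)=-2^{-a}/N$.

**Lemma 4.1.** *In committee play with $|M|\ge2$, the quantity $D=\sum_nx_n^a(b_n-\beta_*)$ satisfies*
$$D=(1-\beta_*)\Big[\sum_{n\in M}x_n^a-2^{1-a}\Big]+\sum_{n\notin M}\big[\varphi(x_n)-\varphi(\tfrac12)\big]+\frac{(|M|-2)\,2^{-a}}{N}. \tag{7}$$
*Each of the three terms is non-negative.*

**Proof:** A member contributes $(1-\beta_*)x_n^a$ to $D$, and an outsider contributes $\varphi(x_n)$. The identity follows from $1-\beta_*=(N-2)/(2N)$. By (5), the average of $x_n$ over $M$ is $1-1/|M|\ge1/2$. As $a\geq1$, convexity gives $\sum_{n\in M}x_n^a\ge|M|2^{-a}\ge2^{1-a}$. The other two terms are clearly non-negative. *Q.E.D.*

Now define
$$L=\Big(\frac1N\sum_nw_n^{a+1}\Big)^{1/(a+1)},\qquad \Pi=\frac1N\sum_n\Big(\frac{w_n}{L}\Big)^a.$$
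In committee play with $|M|\geq 2$, we have $L>0$ and $0<\Pi\le1$. Also $L\le A\le4L$, by (6) and $N\le2^{a+1}$. Differentiating with the help of (4), we obtain
$$L'=\Big(1-\frac{\nu}{m_N}\Big)\Pi-\frac{\nu}{N}\Big(\frac AL\Big)^aD. \tag{8}$$

**Proposition 4.2 (Bound on encouragement).** *An equilibrium path has $p_\infty\ge p^*_{m_N}$ if any one of the following holds:*

- *(a) no player uses the risky arm exclusively in some right neighborhood of $p_\infty$;*
- *(b) each player's action converges as $p\downarrow p_\infty$, as it does for strategies of bounded variation;*
- *(c) the path has spacing $\tau$ for some $\tau>0$.*

**Proof:** We may assume $z_\infty<z_1^*$. We first show that (b) and (c) each imply (a). Under (b), all limits are zero by part 1 of Lemma 3.3. Under (c), Proposition 4.1 gives infinitely many jumps, and they accumulate only at $z_\infty$. A solo between two consecutive jumps lowers $\ln z$ by at least $\lambda\tau$. As $z_\infty>0$, there are only finitely many such solos, so parts 3 and 4 of Lemma 3.3 give (a).

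Now assume (a), and suppose that $z_\infty<z^*_{m_N}$. At almost every state near $z_\infty$ we have committee play with $|M|\ge2$ and $\nu>m_N$. Lemma 4.1 and (8) give $L'<0$ there. This is impossible, since $L\ge0$ and $L(z_\infty+)=0$. *Q.E.D.*

As $m_2=1$, each of the three conditions rules out encouragement between two players. For any $N$, an equilibrium that goes below $p^*_{m_N}$ must have some player swing between $k_n=0$ and $k_n=1$ infinitely often.

## 5 Rota Equilibria

From now on, $c$ and $C$ denote positive constants that depend only on $N$. They may change from line to line.

### 5.1 Construction

**Proposition 5.1 (Rota equilibria).** *Let $N\ge3$, and let $\delta>0$ be below a threshold that depends only on $N$. Take $z_\infty\in[z^*_{m_N},z_1^*)$ and a function $T$ on $(z_\infty,z_1^*]$ of one of the following kinds:*

- *(S1) $T(z)=\delta\sqrt{\beta(z)-\beta_*}$;*
- *(S2) $T$ is a constant with $0<T\le\delta\sqrt{\beta(z_\infty)-\beta_*}$;*
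- *(L) $T$ is a constant with $T\ge3$ and $1-\beta(z_\infty)\le\delta e^{-T}$.*

*Then there is an equilibrium in strategies of bounded variation that stops at $z_\infty$ from every higher state. It has finitely many discontinuities above $z_1^*$. Below $z_1^*$ it is described by states $z_1^*=\zeta_0\ge\zeta_1>\zeta_2>\cdots$ that converge to $z_\infty$. On each interval $(\zeta_j,\zeta_{j-1}]$, the committee is a fixed pair and actions are continuous. For $j\ge2$, the state takes exactly $T(\zeta_j)/r$ units of time to cross this interval.*

**Proof:** We give the idea here and the details in the Appendix. We work backwards in time from just above $z_\infty$, starting with small equal payoffs. For each turn we appoint the two players whose continuation payoffs are highest. With short turns, payoffs stay within a factor $1+O(T)$ of each other. Then $D=O(T^2)$ by (7), and $L$ grows by (8). With long turns, the outsiders' payoffs rise almost to the sum of the members' payoffs, so each turn multiplies $A$ by at least $5/4$. Above $z_1^*$, finitely many further committees equalize the payoffs, and play is symmetric from there on. *Q.E.D.*

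Under (S2) and (L) the rota has a fixed period, apart from the initial turn. In all three cases $K\le(z-z_\infty)/(1-z)$ below $z_1^*$, so the stopping belief is approached but never reached. Only finitely many changes of role occur on the path in any bounded period of time.

**Proposition 5.2 (Bounded variation).** *For every $N\ge2$, the set of stopping beliefs of equilibria in strategies of bounded variation is $[p^*_{m_N},p_1^*]$.*

**Proof:** Lemma 3.1 and Proposition 4.2 confine the stopping belief to this interval. KRC's symmetric equilibrium has continuous monotone strategies and stops at $p_1^*$. For $N\ge3$, case (S1) of Proposition 5.1 gives all the other points. *Q.E.D.*

### 5.2 The speed of rotation

Let $m_N(\tau)$ be the supremum of $\nu(z_\infty)$ over all equilibrium paths with spacing $\tau$. The symmetric equilibrium shows that $m_N(\tau)\ge1$.

**Proposition 5.3 (Minimum time between jumps).** *For $N\ge3$,*
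$$c\,(r\tau)^2\le m_N-m_N(\tau)\le C\,(r\tau)^2\qquad\text{if } r\tau\le1,$$
$$c\,e^{-r\tau}\le m_N(\tau)-1\le C\,e^{-r\tau}\qquad\text{if } r\tau\ge1.$$
*The set of stopping beliefs of equilibrium paths with some positive spacing is $(p^*_{m_N},p_1^*]$.*

**Proof:** See the Appendix. *Q.E.D.*

The two rates have different sources. Short turns let payoffs drift apart by a fraction of order $r\tau$. This costs only $(r\tau)^2$, because equal payoffs minimize $D$. Long turns strain the incentives of outsiders. At the start of a long turn, an outsider is almost willing to join in, and her margin is of order $e^{-r\tau}$ at most.

### Welfare results

In KRC's simple equilibria with finite switching, the last experimenter earns less than in the symmetric equilibrium at beliefs just above $p_1^*$. A rota leaves nobody behind.

**Proposition 5.4 (Pareto improvement).** *The equilibria of Proposition 5.1 give every player strictly more than the symmetric equilibrium at every belief in $(p_\infty,1)$.*

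**Proof:** In our variables, the symmetric payoff $w^\dagger$ of KRC's Proposition 5.1 vanishes up to $z_1^*$ and then solves
$$w'=1-\frac\mu z\max\Big\{1-z,\ \frac{w+1-z}{N}\Big\}. \tag{9}$$
In our construction, all $w_n>0$ on $(z_\infty,z_1^*]$. While payoffs are being equalized above $z_1^*$, all $b_n\le1$, so $w_n'\ge1-\nu\ge(w^\dagger)'$. Afterwards the common payoff solves (9). Distinct solutions of (9) never meet, because its right-hand side is Lipschitz in $w$. *Q.E.D.*

We can also identify the best payoff from committee play at pessimistic beliefs. For $z\in(z^*_{m_N},z_1^*]$, put
$$\bar w(z)=\int_{z^*_{m_N}}^z\Big(1-\frac{\nu(\zeta)}{m_N}\Big)d\zeta.$$
This is the formula for the symmetric payoff under interior allocations, with $r/m_N$ in place of $r$.

**Proposition 5.5 (Best committee payoff).** *Let $N\ge3$ and $z\in(z^*_{m_N},z_1^*]$. If nobody uses the risky arm exclusively along an equilibrium path from $z$, the average of the $w_n(z)$ is at most $\bar w(z)$. In case (S1) of Proposition 5.1 with $z_\infty=z^*_{m_N}$, every player obtains at least $(1-C\delta)\bar w(z)$.*

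**Proof:** By Proposition 4.2, $z_\infty\ge z^*_{m_N}$. Lemma 4.1 and (8) then give $L'\le1-\nu/m_N$ almost everywhere, so $L(z)\le\bar w(z)$. The average payoff is at most $L$. The second claim follows from (A.4) in the Appendix, on passing to the limit as in Step 3 there. *Q.E.D.*

## 6 Concluding Remarks

Conclusive news does not by itself rule out encouragement among players who adjust their behavior at a measured pace. Three players and a divisible resource are enough. The effect is bounded, however. From a prior above $p_1^*$, a good arm is never discovered with probability $z_\infty/z_0$. The best equilibrium of bounded variation multiplies the single-agent value of this probability by $(\mu+1)/(\mu+m_N)$. This factor exceeds one half, and approaches it for many patient players.

Our results have two limitations. First, a rota needs infinitely many changes of role over the infinite horizon, as Proposition 4.1 shows it must. We make no claim that it survives a fixed cost per change. Second, spacing is a property of the path of play. A deviator who accelerates learning also brings the changes of role forward, although total adjustment remains finite. We have determined $m_N(\tau)$ only up to constants, and its exact value remains open.

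## Appendix

### Proof of Lemma 3.1

Never experimenting guarantees $w_n\ge0$. Changing the variable in (1) from time to the state gives
$$w_n(z)=\int_{z_\infty}^z\exp\Big(-\int_\zeta^z\frac{\mu\,d\xi}{\xi K(\xi)}\Big)\Big[1-\nu(\zeta)\frac{k_n(\zeta)}{K(\zeta)}\Big]d\zeta. \tag{A.1}$$
This yields local absolute continuity. By left-continuity of the profile, it also yields (2) at every state. If $z_\infty>0$, it shows that $w_n(z_\infty+)=0$. If $z_\infty=0$, the same follows from $w_n\le z$ for $z\leq1$, which is clear from (1).

Let player $n$ deviate to a constant $k$ on $(z-\varepsilon,z]$, where $K_{\neg n}(z)+k>0$. Her payoff at $z$ becomes
$$w_n(z-\varepsilon)+\varepsilon\Big\{1-\frac\mu z\Big[1-z+\frac{w_n-K_{\neg n}(1-z)}{K_{\neg n}+k}\Big]\Big\}+o(\varepsilon).$$
The action $k_n(z)$ must maximize the term in braces. If the numerator of the inner fraction is positive, this requires $k_n=1$. If it is negative, then $K_{\neg n}>0$ and we need $k_n=0$. This proves (3).

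Summing (2) gives $\sum_nw_n'\le N-\nu$, which is negative below $z_N^*$. Hence $z_\infty\ge z_N^*$.

Finally, suppose that $z_\infty>z_1^*$. Let a player choose $1$ above $z_1^*$ and $0$ otherwise. By (A.1) applied to the new profile, she earns at least $\int_{z_1^*}^z(\zeta/z)^\mu\min\{1,1-\nu(\zeta)\}\,d\zeta$. This stays away from zero as $z\downarrow z_\infty$, contradicting $w_n(z_\infty+)=0$. *Q.E.D.*

### Proof of Lemma 3.2

For $k\in[0,1]$, put
$$H(z,k)=\lambda(K_{\neg n}+k)z(1-w_n')-rk(1-z)-rw_n.$$
Above $z_\infty$, conditions (2) and (3) give
$$H=\frac{r(k-k_n)\,[w_n-K_{\neg n}(1-z)]}{K}\le0.$$
At or below $z_\infty$, we have $H=k\lambda z(1-\nu)\le0$. In both cases $H=0$ at $k=k_n$.

Under any deviation, $z_t$ is non-increasing and Lipschitz. So for almost every $t$, the derivative of $e^{-rt}w_n(z_t)$ plus the last integrand in (1) equals $e^{-rt}H(z_t,k_{n,t})$. Integrating shows that the deviation earns at most $w_n(z_0)$, and that $k_n$ earns exactly this. *Q.E.D.*

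### Backward time

Consider a fixed committee of size $m\ge2$ at states in $[z^*_{m_N},z_1^*]$. Let $\sigma$ measure time backwards in units of $1/r$. Write $\eta=1-\beta$, so that $0\leq\eta<1/2$. By (4) and (5),
$$\frac{dz}{d\sigma}=\beta A,\qquad\frac{dw_n}{d\sigma}=(\beta-b_n)A,\qquad\frac{dA}{d\sigma}=-\frac{m}{m-1}\,\eta A. \tag{A.2}$$
For an outsider, $v=1-x_n$ therefore satisfies
$$\frac{dv}{d\sigma}=-\Big(1-\frac{m\eta}{m-1}\Big)v-\frac{\eta}{m-1}. \tag{A.3}$$

### Proof of Proposition 5.1

Put $\omega=z_1^*(1-z_1^*)=\mu/(\mu+1)^2$ and $d=\max_nw_n-\min_nw_n$. Since $\nu(z_\infty)<2$,
$$z_1^*-z_\infty\le(\nu(z_\infty)-1)\,\omega\le\omega.$$
In all three cases, $T$ is positive, continuous and non-decreasing.

**Step 1: The greedy rule.** For small $\varepsilon>0$, start at $z=z_\infty+\varepsilon$ with all $w_n=\varepsilon/2$. When a turn begins at a state $\zeta$, choose two players $i,j$ with the largest payoffs. Solve (A.2) with $A=w_i+w_j$, $b_i=b_j=1$, and $b_n=x_n$ for the others. End the turn after $T(\zeta)$ units of $\sigma$, or when $z=z_1^*$ if that comes first.

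We claim that the rule reaches $z_1^*$ after finitely many turns, and has the following properties.

- (i) $1/8\le x_n\le1$ for all $n$.
- (ii) $\max_nw_n\le(z-z_\infty)/2$.
- (iii) $A\ge\psi(z)-\psi(z_\infty+\varepsilon)$, for a continuous, strictly increasing $\psi$ that does not depend on $\varepsilon$.
- (iv) $d\le2\delta\omega$ at $z_1^*$.

The richest player always has $b_n\ge1/2$. So $\max_nw_n$ has slope at most $1-\nu/2\le1/2$ in $z$, which gives (ii). Step 2 proves the rest. A subscript $0$ there refers to the beginning of the current turn.

**Step 2a: Cases (S1) and (S2).** Let $T\leq\delta$ be the scheduled length of the current turn. We show by induction over turns that $d_0\le4TL_0$. This holds initially, since $d_0=0$.

As long as all $x_n\in(0,1)$, equations (A.2) show three things. The difference between the two members is constant. Differences between outsiders shrink. An outsider, who starts no richer than either member, gains on each of them at the rate $A-w_n\in(0,A_0]$. Hence
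$$d\le\max\{d_0,\,TA_0\}\le4TL_0.$$
Also $A\ge A_0e^{-T}\ge L_0/2$, so $d\le8TA$. The members' $x_n$ average $1/2$, and therefore $|x_n-\frac12|\le8T$ for all $n$. For $\delta\leq1/32$, the $x_n$ thus stay in $[1/4,3/4]$ for the whole turn. This gives (i).

Now expand (7) around $x_n=1/2$. The linear terms vanish, because $x_i+x_j=1$ and $\varphi'(\frac12)=0$. So $D\le CT^2$. The conditions on $T$ and the monotonicity of $\beta$ give
$$\nu T^2\le\delta^2\nu(\beta-\beta_*)=\delta^2(1-\nu/m_N).$$
Moreover, $\min_nw_n\ge(1-C\delta)L$, and hence $\Pi\ge1-C\delta$. Substituting in (8), we find
$$L'\ge(1-C\delta)\Big(1-\frac\nu{m_N}\Big),\qquad \min_nw_n\ge(1-C\delta)L. \tag{A.4}$$

For small $\delta$, then, $L$ increases. As $T$ is non-decreasing, this completes the induction. Since $A\ge L$, property (iii) holds with $\psi(z)=\frac12\int_{z_\infty}^z(1-\nu/m_N)\,d\zeta$. Property (iv) follows from $d\le4\delta L$ and (ii). Finally, $A\ge\varepsilon/2$ and $T\ge T(z_\infty+\varepsilon)>0$, so there are finitely many turns.

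**Step 2b: Case (L).** Take $\delta\le1/10$. We show by induction that each turn begins with $x_n\in[1/3,2/3]$ for members and $x_n\in[1/8,1/2]$ for outsiders. This holds initially.

We have $\eta\le\delta e^{-T}$, and hence $2\eta T\le\delta$. So $e^{-\delta}A_0\le A\le A_0$ during the turn. As $w_i-w_j$ is constant, the members' $x_n$ stay in $[1/4,3/4]$. For an outsider, (A.3) with $m=2$ shows that $v$ decreases and that
$$v\ge\tfrac12e^{-\sigma}-\delta e^{-T}>0.$$
This gives (i). At the end of a full turn, (A.3) also gives $v\le e^{\delta-T}\le1/10$.

At that point all $x_n$ lie in $[1/4,1)$, some member has $x_n\ge1/2$, and every outsider has $x_n\ge9/10$. There is at least one outsider, because $N\ge3$. Appointing the two richest players therefore multiplies $A$ by a factor in $[1.4,2)$ and restores the induction hypothesis. In particular, $A_0$ grows by a factor of at least $1.4e^{-\delta}\ge5/4$ from one turn to the next. So there are finitely many turns.

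A turn raises $z$ by at most $TA_0$. Summing the geometric series gives $z-z_\infty-\varepsilon\le5TA_0\le6TA$. This is (iii), with $\psi(z)=z/(6T)$. Lastly, $\nu(z_\infty)-1\le2\delta$, so (ii) gives (iv).

**Step 3: The limit $\varepsilon\to0$.** Extend the payoffs as constants to $[z_\infty,z_\infty+\varepsilon]$. They are Lipschitz with constant $1$. Number the turns downwards from $z_1^*=\zeta_0^\varepsilon$, so that turn $j$ covers $[\zeta_j^\varepsilon,\zeta^\varepsilon_{j-1}]$. Only turn $1$ can be incomplete.

By (ii), $A\le z-z_\infty$. So a turn multiplies the distance from $z_\infty$ by at most $1+T(z_1^*)$. For each $j$, turn $j$ therefore exists when $\varepsilon$ is small, and $\zeta_j^\varepsilon$ stays away from $z_\infty$. Since $\beta\geq1/2$ and $A$ does not increase during a turn,
$$\zeta^\varepsilon_{j-1}-\zeta^\varepsilon_j\ge\tfrac12\,T(\zeta_j^\varepsilon)\,A(\zeta^\varepsilon_{j-1})\qquad(j\ge2), \tag{A.5}$$
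where $A$ is evaluated for the committee of turn $j$.

By the Arzelà–Ascoli theorem and a diagonal argument, there is a sequence $\varepsilon\to0$ along which the payoffs converge uniformly, each $\zeta_j^\varepsilon$ converges to some $\zeta_j>z_\infty$, and the committee of each turn is eventually constant. By (iii) and (A.5), we have $\zeta_j<\zeta_{j-1}$ for $j\ge2$, and $\zeta_j\downarrow z_\infty$.

By (iii), $A$ is bounded away from zero on each turn in the limit. We may therefore pass to the limit in the integrated form of $w_n'=1-\nu b_n$, in the durations $\int dz/(\beta A)$, in (i)–(iv) and in (A.5). The limit payoffs vanish at $z_\infty$ and are positive on $(z_\infty,z_1^*]$.

On $(\zeta_j,\zeta_{j-1}]$, define the members' actions by (5), and let the outsiders play $0$. A member's action is her partner's payoff divided by $1-z$. It lies in $(0,1/2)$, because $\max_nw_n\le\omega/2$. Outsiders have $b_n=x_n\le1$. So (4) holds on $(z_\infty,z_1^*]$. On $(0,z_\infty]$, set all actions and payoffs to zero.

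**Step 4: States above $z_1^*$.** At $z_1^*$ we have $\max_nw_n\le\omega/2$, $\min_nw_n\ge\max_nw_n/8>0$ and $d\le2\delta\omega$. We continue to solve $w_n'=1-\nu b_n$ upwards. We first equalize the payoffs within the interval $[z_1^*,z_1^*+\omega/8]$. On this interval, $7/9\le\nu\le1$ and $1-z\ge\frac78(1-z_1^*)$.

If there is a unique richest player $i$, pair her with any other player $j$ until some outsider's payoff reaches $w_i$. The two members' payoffs rise by equal amounts, so $w_j\ge w_i/8$ throughout. Outsiders then have $b_n\le8/9$. Their gaps to $w_i$ close at the rate $\nu(1-b_n)\ge\nu/9$, while the gap of player $j$ is constant.

Once there are several richest players, let the committee consist of all of them. If there are $m$ of them, outsiders have $b_n\le(m-1)/m$. Their gaps close at a rate of at least $\nu/N$, and each joins the committee on catching up.

After finitely many changes, all payoffs are equal. The distance covered is at most $\frac97(N+9)\cdot2\delta\omega$, which is below $\omega/8$ for small $\delta$. Meanwhile $\max_nw_n\le5\omega/8<1-z$. So the members' actions given by (5) lie in $(0,1)$, and (4) holds.

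From there on, let the common payoff $w$ solve (9). All players choose $w/[(N-1)(1-z)]$ while $w<(N-1)(1-z)$, and choose $1$ otherwise. Conditions (2) and (3) hold by direct substitution. The action rises continuously to $1$. It then stays there, because $w-(N-1)(1-z)$ has slope $N-\nu>0$ wherever it vanishes. Lemma 3.2 now shows that the profile is an equilibrium.

**Step 5: Bounded variation.** The strategies clearly have bounded variation above $z_1^*$. Within the turns below $z_1^*$, they are Lipschitz with a common constant. It remains to sum the jumps. By (A.5), each player's jump at $\zeta_{j-1}$, for $j\geq2$, is at most
$$\frac{\max_nw_n(\zeta_{j-1})}{1-z_1^*}\le\frac{2(\zeta_{j-1}-\zeta_j)}{(1-z_1^*)\,T(\zeta_j)}.$$
In all three cases, $T(z)$ is at least a positive multiple of $\sqrt{z-z_\infty}$. Also $\zeta_j-z_\infty\ge(\zeta_{j-1}-z_\infty)/(1+T(z_1^*))$. So the sum of the jumps is bounded by a multiple of $\int_{z_\infty}^{z_1^*}(z-z_\infty)^{-1/2}dz$, which is finite. *Q.E.D.*

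### Proof of Proposition 5.3

Put $T=r\tau$, $\beta_\infty=\beta(z_\infty)$ and $\eta_\infty=1-\beta_\infty$. Since $\nu(z_\infty)\in[1,2]$, differences in $\nu$ and in $\beta$ are comparable up to constant factors. Fix $\delta$ as in Proposition 5.1.

**Lower bounds on $m_N(\tau)$.** We use Proposition 5.1 with initial state $z_1^*$.

For $T\le1$, apply (S2) with $\beta_\infty=\beta_*+(T/\delta)^2$, provided that this is below $1$. If it is not, then $T^2\geq\delta^2(1-\beta_*)$, and the claim follows from $m_N(\tau)\ge1$.

For $T\ge1$, apply (L) with turn length $T'=\max\{T,3\}$ and $\eta_\infty=\delta e^{-T'}$. This choice is admissible, because $1-\beta_*\ge1/6$.

**Upper bounds on $m_N(\tau)$.** Take an equilibrium path with spacing $\tau$ and $z_\infty<z_1^*$. By Proposition 4.2 and its proof, $\beta_\infty\ge\beta_*$, and the path ends in an infinite sequence of stretches between consecutive jumps. Each sufficiently late stretch has a fixed committee of size $m\ge2$ and lasts at least $T$ units of $\sigma$.

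*The case $T\le1$.* We show that $\beta_\infty-\beta_*\ge cT^2$. This is immediate if $\beta_\infty-\beta_*\ge(1-\beta_*)/2$. Otherwise $\eta\ge\eta_0:=(1-\beta_*)/4$ on all late stretches.

If $m\ge3$, then $D\ge2^{-a}/N$ by (7). If $m=2$, there is an outsider, and (A.3) shows that her $x_n$ rises at a rate of at least $\eta_0$. So $|x_n-\frac12|\ge\eta_0T/4$ for at least half of the stretch. Now use (7) and the inequality $\varphi(x)-\varphi(\frac12)\ge c(x-\frac12)^2$ on $[0,1]$. In both cases, the time average of $D$ over the stretch is at least $c_1T^2$, where $c_1>0$ depends only on $N$.

By (8), (A.2) and $L\le A\le4L$,
$$\frac{d\ln L}{d\sigma}\le4(\beta-\beta_*)-\frac DN.$$
Suppose that $4(\beta_\infty-\beta_*)<c_1T^2/N$. Then $L$ falls in backward time over every late stretch. Its values at successive jumps therefore increase in forward time, which contradicts $L(z_\infty+)=0$.

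*The case $T\ge1$.* By part 1 of Lemma 3.3, there are arbitrarily late stretches with an outsider. Take one on which $\eta_\infty/2\le\eta\le\eta_\infty$. Put $\gamma=1-2\eta_\infty$, so that $2/N\le\gamma<1$. By (A.3),
$$\frac{dv}{d\sigma}\le-\gamma v-\frac{\eta_\infty}{2N}.$$
As $v$ stays in $[0,1]$ for at least $T$ units of time,
$$0\le e^{-\gamma T}-\frac{\eta_\infty}{2N\gamma}\big(1-e^{-\gamma T}\big).$$
Hence $\eta_\infty\le Ce^{-\gamma T}\le Ce^{-2T/N}$. It follows that $\eta_\infty T\le C$, and therefore
$$\eta_\infty\le Ce^{-T}e^{2\eta_\infty T}\le Ce^{-T}.$$

**The set of stopping beliefs.** A path with spacing $\tau$ also has every smaller spacing. So the bound for $T\le1$ excludes $p^*_{m_N}$ and all lower beliefs, and Lemma 3.1 excludes beliefs above $p_1^*$. Case (S2) of Proposition 5.1 gives every belief strictly between $p^*_{m_N}$ and $p_1^*$. The symmetric equilibrium gives $p_1^*$. *Q.E.D.*
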